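# LEARNED INDEX WITH NEAR-OPTIMAL DYNAMIC ε UNDER UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned index predicts the position of a key with a few linear segments. Giving each segment its own error bound ε improves the trade-off between the number of segments $N$ and the mean absolute error (MAE). Local repair cannot keep this trade-off near its optimum when the data change, since two updates may force all $N$ segments to be replaced. We prove that the whole trade-off can nevertheless be maintained. For $n$ integer keys in $[1,U]$, a deterministic structure of size near-linear in $n$ handles each insertion or deletion in worst-case time $\mathrm{poly}(\log U,1/\delta)$. After every update it holds, for every $N$ at once, a balanced search tree of at most $N$ segments whose MAE is within $1+\delta$ of the optimum for $N$ segments. The same holds for every efficiently computable nondecreasing loss of bounded precision, convex or not, if the errors may also stretch by $1+\delta$. The polynomial has high degree. Under the online matrix–vector conjecture, a polynomial dependence on $1/\delta$ is necessary.

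## 1 INTRODUCTION

Learned indexes replace part of a search structure by a model that maps keys to their sorted positions (Kraska et al., 2018). Widely used designs fit linear segments whose errors are bounded by one parameter ε (Galakatos et al., 2019; Ferragina & Vinciguerra, 2020). Chen et al. (2023) showed experimentally that varying ε between segments improves the $N$–MAE curve. Their choice of ε is guided by a random-walk model, and they give no guarantee relative to the best curve. They also observed smaller gains on write-heavy workloads, and left strategies for insertions to future work.

This raises a basic question: can an index stay near the *optimal* curve while its keys change? The difficulty is that the segments share one budget. A change in one locality alters how many segments the others should receive, and can move every breakpoint. Rebuilding after each update costs at least $N$ steps, however fast the static algorithm is.

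We answer the question affirmatively, without distributional assumptions or extra segments. Our contributions are as follows:

- We maintain a $(1+\delta)$-optimal index for every budget $N$ simultaneously, for integer keys from a bounded universe. The worst-case update time is polylogarithmic for fixed $\delta$ and does not depend on $N$. The auxiliary space is near-linear in $n$ (Theorem 1).
- The result covers query weights and all admissible monotone losses. It gives a factor $1+\delta$ for MAE, squared error and logarithmic search cost. It also handles hard error bounds and tail counts, with the threshold relaxed by $1+\delta$ (Corollary 1).
- The main tool is a summary of polylogarithmic size that composes under concatenation. It also estimates the entire optimal curve in one pass over sorted keys with polylogarithmic memory (Corollary 2).
- Under the online matrix–vector conjecture, maintaining the exact optimum needs $n^{1/2-o(1)}$ time per update, even for $N=1$ (Theorem 2).

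## 2 BACKGROUND

**Learned Index under Updates.** FITing-Tree buffers insertions and refits locally (Galakatos et al., 2019). PGM minimizes the number of segments for a fixed ε on static data, and supports updates by keeping several static indexes (Ferragina & Vinciguerra, 2020). The closest dynamic guarantee we know is that of Gæde et al. (2025). They maintain a fixed-ε cover within a constant factor of the minimum size, in $O(\log^2 n)$ worst-case time per update. None of these methods approximates the least mean error for a given size.

**Optimal Segmentation.** The static problem has a dynamic program (Bellman, 1961). The approximation schemes of Guha et al. (2006) and Tatti (2019) respect the budget, with a time term cubic in $N$. Acharya et al. (2015) obtain linear time for histograms by allowing extra pieces. The one-pass summaries of Guha (2005) and Rosman et al. (2014) have size at least linear in $N$.

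For changing data, Gilbert et al. (2002) maintain $(1+\delta)$-optimal histograms under absolute and squared error. Their update time, reconstruction time and space are polynomial in $N$, $1/\delta$ and logarithmic factors. We use more space, but remove $N$ from the time altogether. To our knowledge, this was not known even for piecewise constant least squares.

**Tools We Build On.** Repeatedly peeling approximate convex hulls is due to Agarwal et al. (2008), and Varadarajan & Xiao (2012) use peeling for sums of losses. Summaries valid for every prefix of a stream, bounded by volume or determinant arguments, appear in Cohen et al. (2016), Braverman et al. (2020) and Woodruff & Yasuda (2022). Lemma 2 combines these ideas.

We also use merge-and-reduce (Bentley & Saxe, 1980; Matoušek, 1995), monotonicity to round breakpoints (Guha et al., 2006), rounded tables in dynamic programs under updates (Henzinger et al., 2023), and persistent trees (Driscoll et al., 1989). The new step is Lemma 4. It shows that polylogarithmically many breakpoints per block suffice to combine near-optimal segmentations of every size.

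## 3 KEEP THE OPTIMAL TRADE-OFF

### 3.1 Problem Formulation and Motivation

A dataset consists of points $(x_i,y_i)$ with $x_1<\dots<x_n$ and weights $w_i$, such as query frequencies. All of these are integers in $[1,M]$, where $M\ge4$. For *rank data* we have $y_i=i$, so one insertion changes every later target. This is the learned index setting. For *series data* the targets are arbitrary, as in histograms and time series.

Fix a degree $r\ge0$ and put $d=r+2$. Learned indexes use $r=1$. An *index* $\mathbf S$ partitions the points into consecutive *segments* and gives each a polynomial of degree at most $r$. Continuity is not required. For $r=1$ this class contains the piecewise linear models of the methods above, under every choice of per-segment ε.

A loss $\varphi:[0,\infty)\to\{0,1,\dots,M\}\cup\{\infty\}$ is *admissible* if it is nondecreasing, finite and constant on $[0,1/M]$, infinite on $(M,\infty)$, and computable on rationals in time polynomial in their length, $\log M$ and $1/\delta$. The restrictions involving $M$ fix the precision. Appx. C puts the usual losses in this form. For $\beta\ge1$ define

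$$\mathrm{cost}_\beta(\mathcal D,\mathbf S)=\sum_i w_i\,\varphi\big(|y_i-\mathbf S(x_i)|/\beta\big).$$

Let $\mathrm{OPT}_N(\mathcal D)$ be the least $\mathrm{cost}_1$ of an index with at most $N$ segments. The empty dataset has cost zero with zero segments.

To see why local repair fails, take the rank data with keys $1^2,2^2,\dots,(2N)^2$. No three consecutive points are collinear. So $N$ lines achieve zero error only by pairing consecutive keys. Now delete $1$ and insert $(2N+1)^2$. The forced pairing shifts by one key. Any multiplicative approximation of the MAE with $N$ segments must therefore replace *every* segment.

We use a word RAM with $\Theta(\log(M/\delta))$-bit words. We write $\Pi$ for any quantity bounded by $(\delta^{-1}\log M)^{O(1)}$. Constants may depend on $r$ and on the time to evaluate $\varphi$.

**Theorem 1.** *Fix an admissible loss and $\delta\in(0,1]$. For rank or series data, there is a deterministic structure of $n\Pi$ words that supports insertion, deletion and reweighting of a point in worst-case time $\Pi$. Given any $N$ with $\mathrm{OPT}_N(\mathcal D)<\infty$, it returns in time $\Pi$ a number $V_N$ and a pointer to an index $\mathbf S$ with at most $N$ segments such that*

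$$\mathrm{cost}_{1+\delta}(\mathcal D,\mathbf S)\le V_N\le(1+\delta)\,\mathrm{OPT}_N(\mathcal D).\tag{1}$$

*Moreover:*

1. *The index is a search tree of depth $O(\log(N+1))$ with $O(1)$ words per segment.*
2. *Each segment carries a bound $\epsilon_i$ on its errors, within a factor $1+\delta$ of its largest error. This bound is zero if its points lie on one polynomial of degree at most $r$.*
3. *Time $\Pi$ also suffices to answer the same query for any key range, to split the dataset at a key, and to concatenate datasets with disjoint key ranges.*

### 3.2 Overall Framework

We keep the points in a balanced tree and store a summary at each node. Consider an optimal index for the block of points below a node. At most one of its segments crosses the boundary between the two children. That segment is a suffix of the left child followed by a prefix of the right child.

We first find a small weighted subset of each child, its *skeleton*, that represents all its prefixes and suffixes. The crossing segment can then grow in both directions until it is about to meet another skeleton point. Its cost barely changes, because it contains the same skeleton points as before. The other segments only shrink or disappear, so no segment is added.

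It therefore suffices to store solutions between positions adjacent to skeleton points, one for each approximate cost. The solutions share their parts. This is how an update can replace $N$ segments without touching them.

### 3.3 Prediction Errors of Prefixes and Suffixes

For a weighted point set $A$, a polynomial $S$ of degree at most $r$ and $t\ge0$, let $T_A(S,t)$ be the weight of the points with $|y-S(x)|\ge t$. Write $A\preceq_\alpha B$ if

$$T_A(S,\alpha t)\le\alpha\,T_B(S,t)\qquad\text{for all such }S\text{ and all }t\ge0.$$

This relation is preserved by disjoint unions, by increasing $\alpha\ge1$, and by adding a constant to all targets. Also, $A\preceq_\alpha B\preceq_\beta C$ implies $A\preceq_{\alpha\beta}C$.

**Lemma 1.** *If $A\preceq_\alpha B$, then $\mathrm{cost}_{\alpha\beta}(A,S)\le\alpha\,\mathrm{cost}_\beta(B,S)$ for all $S$ and $\beta\ge1$.*

*Proof.* Write $\varphi(z)=\int_0^\infty\mathbf 1[\varphi(z)>u]\,du$. Each set $\{z:\varphi(z)>u\}$ has the form $[t,\infty)$ or $(t,\infty)$. Apply the definition at $\beta t$ in the first case, and at thresholds decreasing to $\beta t$ in the second. Then integrate over $u$. □

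A reweighted subset $Q\subseteq A$ is an *$\alpha$-skeleton* of $A$ if, for every prefix or suffix $I$ in key order,

$$Q\cap I\preceq_\alpha A\cap I\quad\text{and}\quad A\cap I\preceq_\alpha Q\cap I.$$

The union of $\alpha$-skeletons of two consecutive blocks is an $\alpha$-skeleton of their concatenation. A $\beta$-skeleton of an $\alpha$-skeleton is an $\alpha\beta$-skeleton.

**Lemma 2.** *Let $A$ be a dataset reweighted by dyadic rationals that are at least $1$ and sum to at most $M^2$. For $\eta\in(0,1]$, one can compute a $(1+\eta)$-skeleton of at most $q=(\eta^{-1}\log M)^{O(1)}$ points. The algorithm is deterministic and takes time polynomial in the input length, $\log M$ and $1/\eta$. The new weights are at least $1$, have the same sum, and have $O(\log q)$ more fractional bits.*

The proof is in Appx. A. It peels approximate convex hulls in scan order, so that a point in a deep layer has many predecessors with nearly as large an error. Deep layers can then be sampled sparsely.

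We also need to fit one segment under a possibly nonconvex loss. Appx. B proves the following.

**Lemma 3.** *Given such a weighted set $A$, $\eta\in(0,1]$ and $\beta\in[1,2]$, one can find in time polynomial in the input length, $\log M$ and $1/\eta$ a polynomial $S'$ with*

$$\mathrm{cost}_{(1+\eta)\beta}(A,S')\le\min_S\mathrm{cost}_\beta(A,S).$$

*Here an evaluation of $\varphi$ counts as one step. The coefficients are rationals of $O(\log(M/\eta))$ bits. If some polynomial fits $A$ exactly, so does $S'$.*

### 3.4 Composable Summaries

Let $H=O(\log M)$ bound the depth of all merges used below. Set

$$\eta=1/\lceil 8H/\delta\rceil,\qquad\kappa=1+\eta,\qquad\alpha=\kappa^H.$$

Then $\kappa\alpha^2\le\alpha^3\le e^{3\delta/8}\le1+\delta$.

Number the points of a block $B$ from $1$ to $|B|$, and let $B(a,b]$ denote points $a+1,\dots,b$. For rank data, targets are positions within the block. A *summary of level $h\le H$* stores $|B|$ and the following.

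- **Skeleton.** A $\kappa^h$-skeleton $Q$ of at most $q$ points, with their numbers.
- **Cuts.** The set $C=\{0,|B|\}\cup\{i-1,i:\text{point }i\in Q\}$. Each cut $a<|B|$ stores the key of point $a+1$.
- **Lists.** For all cuts $a\le b$, a list of $O(\eta^{-1}\log M)$ entries $(k,V,\mathbf S)$, where $\mathbf S$ points to a $k$-segment index for $B(a,b]$.

The lists must satisfy two conditions.

**(Sound)** Every entry has $\mathrm{cost}_{\kappa\alpha^2}(B(a,b],\mathbf S)\le V<\infty$.

**(Complete)** For every $N\ge0$ with finite $\mathrm{OPT}_N(B(a,b])$, some entry has $k\le N$ and $V\le\alpha^2\kappa^h\,\mathrm{OPT}_N(B(a,b])$.

An empty range has the single entry $(0,0,\emptyset)$. One point of weight $w$ has a summary of level zero. The point is its own skeleton, and its entry is the exact constant fit with value $w\varphi(0)$.

**Lemma 4.** *Let $1\le h\le H$. From summaries of level at most $h-1$ for consecutive blocks $B_1,B_2$, one can compute a summary of level $h$ for $B=B_1B_2$ in time $\Pi$, without reading the blocks.*

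*Proof.* Let $z=|B_1|$. Add $z$ to the point numbers and cuts of the second summary, and for rank data to its targets. Call the two skeletons $Q_1,Q_2$ and the cut sets $C_1,C_2$.

• **Construction.** Obtain $Q$ by applying Lemma 2 to $Q_1\cup Q_2$. It is a $\kappa^h$-skeleton of $B$. Since $Q\subseteq Q_1\cup Q_2$, its cuts that are at most $z$ lie in $C_1$, and those that are at least $z$ lie in $C_2$. For two cuts on the same side of $z$, copy the child's list.

For cuts $a<z<b$, consider all $a'\in C_1$ and $b'\in C_2$ with $a\le a'<z\le b'\le b$. Put

$$X'=B(a',b'],\qquad Y=(Q_1\cup Q_2)\cap X',$$

where $Y$ has the skeleton weights. Fit $S'$ to $Y$ by Lemma 3 with $\beta=\alpha$, and set $v=\alpha\,\mathrm{cost}_{\kappa\alpha}(Y,S')$.

If $v$ is finite, combine the segment $(X',S')$ with each entry of the left list for $(a,a']$ and each entry of the right list for $(b',b]$. This gives candidates with

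$$k=k_L+1+k_R,\qquad V=V_L+v+V_R.$$

Sort all candidates for $(a,b]$ by value into the buckets $\{0\}$ and $[\kappa^j,\kappa^{j+1})$. Keep one candidate of least $k$ from each bucket.

• **Soundness.** The set $X'$ is a suffix of $B_1$ followed by a possibly empty prefix of $B_2$. Hence $X'\preceq_\alpha Y$, and Lemma 1 gives $\mathrm{cost}_{\kappa\alpha^2}(X',S')\le v$. Adding the children's bounds proves soundness.

• **Completeness.** Take an optimal index with at most $N$ segments for $B(a,b]$, of finite cost. Let $X=B(a^*,b^*]$ be its segment containing point $z$, with polynomial $S$. Suppose it has $N_L$ segments of total cost $c_L$ before $X$, and $N_R$ segments of total cost $c_R$ after $X$.

Let $a'$ be the largest cut of $C_1$ that is at most $a^*$. Let $b'$ be the smallest cut of $C_2$ that is at least $b^*$. Since $a\in C_1$ and $b\in C_2$, we have $a\le a'$ and $b'\le b$. So the construction considers this pair.

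A skeleton point $i\in(a',a^*]$ would give the larger cut $i$. A skeleton point $i\in(b^*,b']$ would give the smaller cut $i-1$. Thus $X$ and $X'$ contain the same skeleton points $Y$. As $X$ is also a suffix followed by a prefix, $Y\preceq_\alpha X$. Lemmas 3 and 1 give

$$v\le\alpha\,\mathrm{cost}_\alpha(Y,S)\le\alpha^2\,\mathrm{cost}_1(X,S).$$

Restricting an index to fewer points increases neither its cost nor its size. Therefore

$$\mathrm{OPT}_{N_L}(B(a,a'])\le c_L,\qquad \mathrm{OPT}_{N_R}(B(b',b])\le c_R.$$

By completeness of the children, some candidate has $k\le N_L+1+N_R\le N$ and

$$V\le\alpha^2\kappa^{h-1}\big(c_L+\mathrm{cost}_1(X,S)+c_R\big).$$

The survivor of its bucket has no more segments and at most $\kappa$ times its value. This proves completeness.

• **Time.** Every nonzero value is at least $1$, because weights are at least $1$ and losses are integers. The skeleton weight of a segment is at most $\alpha$ times its true weight, by the definition at $t=0$. So every value is at most $\alpha^2M^3$, and there are $O(\eta^{-1}\log M)$ buckets. There are $O(q^4)$ choices of $(a,a',b',b)$, and all numbers have $\Pi$ bits.

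Store each index as an immutable AVL tree of segments. A node holds the first key of its segment, its polynomial, and the point counts of its segment and subtree. For rank data the polynomial predicts the position within the segment. A search adds up the counts to its left, so shifting a block changes no node.

Joining two such trees around a new segment takes $O(\log M)$ time and new nodes, by AVL join with path copying (Blelloch et al., 2016). The input trees remain intact. The total time is $\Pi$. □

### 3.5 Updates and Queries

*Proof of Theorem 1.* Keep the points at the leaves of an AVL tree. Each node stores the summary obtained from its children by Lemma 4, with level equal to its height.

An insertion, deletion, reweighting, split or concatenation changes $O(\log M)$ nodes, including all ancestors of changed nodes. We recompute their summaries from the bottom up. All other summaries remain valid, since they use local positions. This takes worst-case time $\Pi$.

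The segment-tree nodes created in one merge are referenced only by that summary and its ancestors' summaries. They can be freed when that summary is replaced. The space is therefore $n\Pi$.

Given $N$, take the root's list for the cuts $(0,n)$ and return the entry of least value among those with $k\le N$. Soundness and completeness give (1), since $\kappa\alpha^2$ and $\alpha^2\kappa^H$ are at most $1+\delta$. For a key range, first merge the $O(\log M)$ subtrees that cover it. The resulting level is still $O(\log M)$. Returned pointers are valid until the next operation.

It remains to supply $\epsilon_i$. When a segment $(X',S')$ is created, let $\mu$ be the largest error of $S'$ on $Y$. Since $Y\subseteq X'$ and $X'\preceq_\alpha Y$, the largest error on $X'$ lies in $[\mu,\alpha\mu]$. We store $\mu$ and report $\epsilon_i=(1+\delta)\mu$. If $X'$ lies on one polynomial, then $\mu=0$ by Lemma 3. Segments created at leaves are exact. □

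## 4 CONSEQUENCES

### 4.1 Overall Index Performance

Chen et al. (2023) use MAE as a proxy for the time of exponential search, which is logarithmic in the error. They also consider worst-case error and tail latency. Theorem 1 handles the corresponding objectives directly.

**Corollary 1.** *Let keys, targets and weights be at most $U$. For each objective below, an index with at most $N$ segments can be maintained for all $N$ at once, with worst-case update time $\mathrm{poly}(\log U,1/\delta)$. Errors are denoted by $e_i$, and optima are over indexes with at most $N$ segments.*

*(a) For a fixed integer $p\ge1$, the sum $\sum_i w_i|e_i|^p$ is within $1+\delta$ of its optimum. The optimum is also reported within $1\pm\delta$.*

*For rank data with linear segments, and a given integer $\epsilon\in[1,U]$:*

*(b) The search cost $\sum_i w_i\log_2(2+|e_i|)$ is within $1+\delta$ of its optimum.*

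*(c) If an ε-bounded index with $N$ segments exists, all errors are at most $(1+\delta)\epsilon$, and the MAE is within $1+\delta$ of the best such index.*

*(d) The weight of keys with error above $(1+\delta)\epsilon$ is at most $1+\delta$ times the least possible weight of keys with error above ε.*

The proof is in Appx. C. Part (a) with $p=1$ is the $N$–MAE problem. With $p=2$ on series data, it covers V-optimal histograms and segmented least squares. In part (c), $N$ may equal the minimum number of segments attained by a static PGM.

### 4.2 Index Building Cost

**Corollary 2.** *Suppose the points arrive once, in key order. In total time $n\Pi$, one can compute values $V_N$ satisfying (1) for all feasible $N$ using $\Pi$ words. For a given feasible $N$, one can also output the index using $N\Pi$ words.*

*Proof.* Keep at most one summary for each power-of-two block size, merging equal sizes as in a binary counter. Merge the remaining summaries at the end. There are $n-1$ merges, of depth $O(\log M)$.

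The pairs $(k,V)$ are computed without consulting the segment trees, so omitting the trees proves the first claim. For the second, discard entries with $k>N$. This preserves completeness for budgets up to $N$. Only $\Pi$ entries are live at a time, and each reaches at most $N$ tree nodes. Reference counting frees the others. □

### 4.3 Necessity of Approximation

In the online matrix–vector problem (OMv), an $m\times m$ Boolean matrix is followed by $m$ vectors. Each Boolean product must be output before the next vector arrives. The OMv conjecture states that total time $O(m^{3-c})$ is impossible for every constant $c>0$ (Henzinger et al., 2015).

**Theorem 2.** *Assume the OMv conjecture. Consider rank data with unit weights and one linear segment, starting from the empty set. For no constant $c>0$ can the optimal total absolute error be maintained exactly in amortized update time $O(n^{1/2-c})$, or within $1\pm\delta$ for all $\delta$ in amortized update time $\delta^{-1/3+c}\,\mathrm{polylog}\,U$.*

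The proof is in Appx. D. It uses the fact that one update shifts many positions.

## 5 CONCLUSIONS

The optimal trade-off offered by dynamic ε can be tracked within $1+\delta$ under arbitrary updates, for all sizes at once and without extra segments. The reason is that a block interacts with its neighbours through only a few useful breakpoints, however many segments it contains.

The result is theoretical. The exponents in $\Pi$ are large, and we report no implementation. The bounds concern maintaining the model, and exclude moving payloads in storage. A prediction uses only the $N$-node index, but the update structure occupies $n\Pi$ words. Lowering the exponents and bringing this space close to $N$ remain open.

## APPENDIX

## A Proof of Lemma 2

Split the points into $O(\log M)$ classes with weights in $[\omega,2\omega)$. Skeletons of the classes can be united, so assume $A$ is one class of $m\le M$ points. Put

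$$J=\lceil\log_2(2m)\rceil,\qquad\zeta=\eta/(4J).$$

Identify a point with the nonzero vector $p=(1,x,\dots,x^r,y)\in\mathbb Z^d$. Its error under a polynomial is $|\langle p,\theta\rangle|$, where $\theta$ depends only on the polynomial.

**Layers.** Scan the points from left to right, starting with empty layers $K_1,K_2,\dots$. Put $p$ in the first layer $K_k$ for which

$$p\notin(1+\zeta)\,\mathrm{conv}(\{0\}\cup K_k\cup-K_k).$$

Each test is a linear program.

Suppose $p$ enters layer $k$. For every polynomial, each lower layer then contains an earlier point whose error is at least $1/(1+\zeta)$ times that of $p$. Consequently, if a prefix $I$ contains $p$ and the error of $p$ under $S$ is at least $(1+\zeta)t$, then

$$T_{A\cap I}(S,t)\ge k\omega.\tag{2}$$

**Each layer is small.** Let $P$ be the current symmetric hull of a layer. Its dimension $e$ increases at most $d$ times.

Suppose a new point $p$ lies in the span of $P$. By separation, some linear functional $f$ has $|f|\le1$ on $P$ and $f(p)>1+\zeta$. For $\lambda=\zeta/3$, the set $(1-\lambda)p+\lambda P$ lies in the new hull. On this set,

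$$f>(1-\lambda)(1+\zeta)-\lambda\ge1,$$

so it is disjoint from $P$. The $e$-dimensional volume therefore grows by a factor of at least $1+(\zeta/3)^d$.

This volume is at least $2^e/e!$, since $e$ independent integer vectors have Gram determinant at least $1$. It is at most $M^{O(1)}$. Hence every layer has at most $\Lambda=O(\zeta^{-d}\log M)$ points.

**Sampling.** Form a second system of layers by scanning from right to left. Group the points by the pair $(\lfloor\log_2k\rfloor,\lfloor\log_2k'\rfloor)$, where $k$ and $k'$ are their two layer numbers. There are at most $J^2$ groups.

Call a set a *range* if it consists of the points of a prefix or suffix whose error under some $S$ is at least some $t$. The error conditions are determined by a face in an arrangement of $2m$ hyperplanes in the $d$-dimensional space of pairs $(S,t)$. So there are $R=O(m^{d+1})$ ranges, and they can be listed in polynomial time.

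Put $\xi=\zeta/(2\Lambda J^2)$, and let $s$ be a power of two with $\xi^{-2}\ln(2R)\le s=O(\xi^{-2}\log(2R))$. Keep every group of at most $s$ points unchanged.

From a larger group of weight $W$, draw $s$ independent points with probabilities proportional to weight, and give each draw weight $W/s$. By Hoeffding's inequality, the expected number of ranges whose weight within the group changes by more than $\xi W$ is at most $2Re^{-2s\xi^2}<1$. Conditional on any initial draws, this expectation is a sum of binomial tails, which can be computed exactly in polynomial time. Choosing each draw to minimize it gives a deterministic sample with no such range.

Let $Q$ be the union of the results. Its size is at most $J^2s$. Its weights have the stated properties, since $W/s\ge1$ in every sampled group.

**Accuracy.** Fix $S$ and a prefix $I$. Suffixes are symmetric, using the second system of layers. Write $a(t)=T_{A\cap I}(S,t)$ and $b(t)=T_{Q\cap I}(S,t)$.

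Consider the range with threshold $(1+\zeta)t$. A group with no point in this range contributes zero both before and after sampling. Suppose a group meets the range and has $\lfloor\log_2k\rfloor=j$. It lies within $2^j$ layers, so its weight is at most $2\omega\cdot2^j\Lambda$. By (2), this is at most $2\Lambda\,a(t)$. Summing over the groups gives

$$|b((1+\zeta)t)-a((1+\zeta)t)|\le\zeta\,a(t).\tag{3}$$

In particular $b((1+\zeta)t)\le(1+\zeta)a(t)$, so $Q\cap I\preceq_{1+\eta}A\cap I$.

For the reverse direction, put $t_j=(1+\zeta)^jt$, and note that $t_J\le(1+\eta)t$. If $a(t_J)=0$, there is nothing to prove. Otherwise $a(t_0)/a(t_J)\le2m\le2^J$. So some $j\in\{1,\dots,J\}$ has $a(t_{j-1})\le2a(t_j)$. By (3),

$$b(t)\ge b(t_j)\ge(1-2\zeta)\,a(t_j)\ge\frac{a((1+\eta)t)}{1+\eta},$$

where we used $(1-\eta/2)(1+\eta)\ge1$. Thus $A\cap I\preceq_{1+\eta}Q\cap I$. □

## B Proof of Lemma 3

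Interpolate $\min(|A|,r+1)$ of the points by the polynomial of least degree. If it fits all of $A$, return it. This covers every case in which an exact fit exists.

Otherwise $|A|>r+1$. Define

$$\Gamma=\{u2^j:\ u,j\in\mathbb Z,\ |u|\le2d/\eta,\ \eta/(2dM)\le2^j\le2M\}.$$

Enumerate all choices of $r+1$ points and of signed residuals in $\Gamma$ at those points. Each choice determines a polynomial with coefficients of the stated size. Return one of least $\mathrm{cost}_{(1+\eta)\beta}$. There are polynomially many choices.

For correctness, let $S$ minimize $\mathrm{cost}_\beta$. We may assume its cost is finite, so its residuals satisfy $|e_i|\le2M$. Put

$$\rho_i=\max(|e_i|,1/M),\qquad f_i=(1,x_i,\dots,x_i^r)/\rho_i.$$

Choose $r+1$ of the vectors $f_i$ with the largest absolute determinant. It is nonzero because the keys are distinct. By Cramer's rule, every $f_i$ is a combination of the chosen vectors with coefficients in $[-1,1]$.

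At each chosen point $i$, truncate $e_i$ toward zero to a multiple of the power of two in $(\eta\rho_i/(2d),\,\eta\rho_i/d]$. The result lies in $\Gamma$. Let $S'$ be the enumerated polynomial with these residuals.

At the chosen points, $|S'(x_i)-S(x_i)|/\rho_i\le\eta/d$. By linearity, this ratio is at most $\eta$ at every point. So the new residuals satisfy $|e_i'|\le(1+\eta)\rho_i$, and

$$\varphi\Big(\frac{|e_i'|}{(1+\eta)\beta}\Big)\le\varphi(\rho_i/\beta)=\varphi(|e_i|/\beta).$$

The equality holds because $\varphi$ is constant on $[0,1/M]$. Summing with the weights finishes the proof. □

## C Proof of Corollary 1

Each loss below is admissible for some $M=(U/\delta)^{O(1)}$. The total weight is at most $U^2$.

**Part (a).** Suppose the points of a segment do not lie on one polynomial. Then some $r+2$ of the vectors $(1,x,\dots,x^r,y)$ have a nonzero integer determinant. Replacing the last column by the residuals of any polynomial leaves this determinant unchanged. Expanding along that column shows that some residual has magnitude at least $\gamma$, for a fixed $\gamma=U^{-O(1)}$. Hence the optimum $E^*$ of $\sum_i w_i|e_i|^p$ is either zero or at least $\gamma^p$.

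Comparison with the zero polynomial shows that an optimal index has all errors at most $U^3$. Set $K=\lceil4U^2/(\delta\gamma^p)\rceil$. Let $\varphi(t)=\lfloor Kt^p\rfloor$ for $t\le U^3$, and $\varphi(t)=\infty$ beyond.

Apply Theorem 1 with accuracy $\delta'=\Theta(\delta)$ such that $(1+\delta')^{p+1}\le1+\delta/2$. If $E$ is the true objective of the returned index, then

$$\frac{KE}{(1+\delta')^p}-U^2\le V_N\le(1+\delta')KE^*.$$

It follows that $E\le(1+\delta/2)E^*+\delta\gamma^p/2$.

If $E^*>0$, this gives $E\le(1+\delta)E^*$. The displayed inequalities also put $V_N/K$ within $(1\pm\delta)E^*$.

If $E^*=0$, then $V_N=0$ and $E<\gamma^p$. So the points of each returned segment lie on one polynomial, and item 2 of Theorem 1 gives $E=0$.

**Part (c).** Repeat the argument with $p=1$ and with $\varphi$ infinite beyond ε. Now $E^*$ is the optimum over ε-bounded indexes. It is again zero or at least $\gamma$, since an exact fit is ε-bounded. Finiteness of $V_N$ bounds all errors by $(1+\delta')\epsilon$.

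**Parts (b) and (d).** For rank data, any line can be replaced by one whose errors on its segment are pointwise no larger and at most $U$. First translate it until it meets the polygonal curve through the segment's points. All chords of this curve have slopes in $[0,1]$. Rotating the line about the meeting point to the nearest slope in $[0,1]$ therefore increases no error, and leaves all errors at most $U$. So making a loss infinite beyond $U$ does not change its optimum.

For (d), apply Theorem 1 with $\varphi(t)=\mathbf 1[t>\epsilon]$ on $[0,U]$.

For (b), let $g(t)=\log_2(2+t)$, $\delta'=\delta/4$ and $K=\lceil1/\delta'\rceil$. Take $\varphi=\lfloor Kg\rfloor$ on $[0,U]$, which can be evaluated by comparing $(2+t)^K$ with powers of two. We have

$$g(t)\le g\big(t/(1+\delta')\big)+2\delta'\le\varphi\big(t/(1+\delta')\big)/K+3\delta'.$$

Since $g\ge1$, the optimum is at least the total weight. Theorem 1 with accuracy $\delta'$ thus gives the ratio $1+4\delta'=1+\delta$. □

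## D Proof of Theorem 2

Give a key $x$ at position $y$ the *height* $z=2y-x$. This is twice its signed error under the line $y=x/2$. Every integer sequence with $z_1=0$ and $z_{i+1}\le z_i+1$ is realized by the increasing keys $x_i=2i-z_i$.

A *run* is a stretch of keys of initial height zero, so its keys are consecutive even integers. A *shift* between two runs deletes a key of the first and inserts an odd key inside the second. It lowers all heights between the runs by $2$. Heights before the first run and after the second do not change.

**The dataset.** Let $A$ be the $m\times m$ matrix. The block for row $i$ consists of, in order:

1. a run of two keys;
2. keys of heights $1,2,\dots,4m$;
3. one *entry key* of height $4j$ for each $j$ with $A_{ij}=1$, in decreasing order of $j$;
4. a run of two keys.

Concatenate the blocks and put a *control run* of $2m+2$ keys on each side. Call all these keys the *middle*. Finally, put an *anchor run* on each side, each with as many keys as the middle. Then $n$ and $U$ are $\Theta(m^2)$. Shifts inside the middle preserve its size and keep the anchors at height zero.

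**The optimal line.** Assign each middle key its own left and right anchor keys. For any affine function $D$ and $x_L<x<x_R$, we have $|D(x)|\le|D(x_L)|+|D(x_R)|$. Adding $D$ to the line $x/2$ therefore adds at least as much error on the anchors as it removes from the middle. Hence $x/2$ is optimal after every shift, and the optimum equals $\frac12\sum|z|$.

Run a second copy of the structure on the dataset for the zero matrix, with corresponding shifts. Its heights are exactly those of the non-entry keys in the first copy. Twice the difference of the two optima is thus the sum of $|z|$ over the entry keys.

**One product.** Given a Boolean vector $u$, apply one shift between the two runs of each block with $u_i=0$. The entry key for $(i,j)$ now has height $z=4j$ if $u_i=1$, and $z=4j-2$ otherwise.

Next apply $2m+1$ successive shifts between the control runs. Reading the optima along the way gives

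$$f(s)=\sum_{\text{entry keys}}|z-s|\qquad\text{for }s=0,2,\dots,4m+2.$$

All entry heights are even, so

$$f(4j+2)-2f(4j)+f(4j-2)=4\sum_i u_iA_{ij}.$$

This determines $u^{\top}A$. Undo the shifts before the next vector.

**Total time.** Construction and all $m$ products use $O(m^2)$ updates. We may assume $c<1/3$. Exact maintenance in amortized time $O(n^{1/2-c})$ would solve OMv in time $O(m^{3-2c})$.

Every optimum that we read is a multiple of $1/2$ and is $O(m^3)$. A sufficiently small $\delta=\Theta(m^{-3})$ therefore determines it by rounding. Update time $\delta^{-1/3+c}\,\mathrm{polylog}\,U$ would then solve OMv in time $m^{3-3c}\,\mathrm{polylog}\,m$. Both bounds contradict the conjecture. □
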